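# Soft Label PU Learning with the Soft Label as a Feature: A Sharp AUC Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

In soft label PU learning, each sample carries a soft label that reflects prior evidence of being positive. This evidence is often available at prediction time as well, but the existing method uses it only as a training target. We ask how well it can serve as a label and as a feature at once. Under the Generalized SCAR assumption, we construct a score that needs neither true labels nor the class prior and always satisfies $AUC-\frac12\ge\kappa\,(AUC^*-\frac12)$, where $AUC^*$ is the fully supervised optimum. The constant $\kappa\approx0.70$ is the eigenvalue in the equation $f*f*f=\kappa f$ on $[-1,1]$. No method has a larger constant, even with infinite data. The score adds two ranks after transforming them by the quantile function of $f$. Adding untransformed ranks guarantees exactly $2/3$, and leaving the soft label out guarantees no positive fraction. We also give optimal weighted versions and a finite-sample bound.

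## 1. Introduction

Positive-unlabeled (PU) learning builds a classifier without confirmed negative examples. Lei, Zhao, Deng and Cheng [1] extended it by attaching to each sample a soft label $S\in[0,1]$, computed from evidence such as hospital visits or failed security checks. Their method estimates $\mathbb E[S\mid X]$. If the features $X$ and the soft label are independent given the true label $Y$, this gives the best possible ranking based on $X$.

However, a new patient also has a record of visits, and a new account also has a record of checks. In the tabular experiments of [1], the variables behind $S$ are removed from the input, and Section 7.2 of that paper treats "soft label as feature" as a competing approach. A supervised learner would use both $X$ and $S$, and it could be far more accurate than any ranking based on $X$ alone.

This leads to our question: **how much of the supervised performance on $(X,S)$ can be guaranteed when $S$ is also the only supervision?** The obstacle is that the data do not reveal which source to trust. Strong features with a weak soft label can produce exactly the same distribution of $(X,S)$ as weak features with a strong soft label.

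We determine the answer exactly. The contributions are as follows.

- We give one fixed rule that recovers a fraction $\kappa\in(0.6988,0.6996)$ of the supervised AUC gain, with no parametric assumption.
- We prove that $\kappa$ is optimal among all methods. It remains optimal if the class prior is known, or if instead some confirmed positives are available.
- We give Pareto optimal weighted rules. Risking a fraction $\delta$ of the gain of $X$ secures a fraction of order $\sqrt\delta$ of the gain of $S$, and this order cannot be improved.
- We show that the guarantee is stable under estimation error, and that the monotonicity assumption of [1] alone allows no positive guarantee.

## 2. Related Work

**Ranking from PU and soft labels.** Under random labeling, the observed label preserves the optimal ranking [2], and class-conditional corruption changes AUC by an affine map [3]. These facts are extended to soft labels in [1]. Recent work maximizes AUC from biased PU data with confidence scores [4], and estimates the optimal AUC from soft labels [5]. Lukasik et al. [6] study ranking with several observed labels. These works do not feed the supervision back into the score.

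**Combining predictors without labels.** Using one view as a noisy label for another goes back to co-training [7]. Hall and Zhou [8] showed that a two-class mixture with conditionally independent views is identifiable from three views, under mild conditions, but not from two. Accordingly, the methods of Parisi et al. [9] and Ahsen et al. [10] need more than two predictors to estimate their weights. The method in [10] is the closest to ours, since it forms a weighted sum of ranks with AUC as the criterion.

**Robust aggregation.** Comparing an aggregator with an informed oracle in the worst case is the approach of Arieli, Babichenko and Smorodinsky [11]; see [12] for recent progress. There, experts report posterior probabilities and the aggregator outputs a probability. In our problem the posteriors are not identifiable, the joint distribution of the sources is known, and the output must order the whole population.

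**Our position.** We treat the two-view case, where the weights cannot be estimated. To our knowledge, neither the optimal AUC ratio nor the $2/3$ guarantee for the rank sum was known. The convolution equation itself is classical. It is the Euler–Lagrange equation of an extremal problem of Garsia, Rodemich and Rumsey [13], which also governs the top eigenvalue of random Toeplitz matrices [14]. Our contribution is to show that its solution gives both the optimal rule and the hardest distributions for our problem.

## 3. Problem Statement

Let $X\in\mathbb R^d$, $Y\in\{0,1\}$ and $S\in[0,1]$, with $\pi=\mathbb P(Y=1)\in(0,1)$. Only $(X,S)$ is observed. We use two assumptions from [1].

**Assumption 1.** $\mathbb E[S\mid Y=1]>\mathbb E[S\mid Y=0]$.

**Assumption 2** (Generalized SCAR). Given $Y$, the variables $X$ and $S$ are independent.

A distribution is *admissible* if both assumptions hold and $X$ is not independent of $Y$.

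A *score* is a real function $g$ of $(X,S)$ and of an independent random seed, drawn afresh for each sample. Our scores use the seed only to break ties. Let $g^+$ and $g^-$ be the scores of a positive and a negative sample, drawn independently. The *gain* of $g$ is
$$\Gamma(g)=2AUC(g)-1=\mathbb E\operatorname{sgn}(g^+-g^-).$$
Write $\Gamma_X$, $\Gamma_S$ and $\Gamma^*$ for the largest gains of scores based on $X$, on $S$ and on $(X,S)$.

A *method* is any map from the distribution of $(X,S)$ to a score, so it has unlimited data and computation. It *guarantees the ratio* $k$ if $\Gamma(g)\ge k\Gamma^*$ for every admissible distribution. It *guarantees the pair* $(k_1,k_2)\in[0,1]^2$ if
$$\Gamma(g)\ge\max(k_1\Gamma_X,\ k_2\Gamma_S)$$
for every admissible distribution.

The metric $AUC_{SPU}$ of [1] weights each sample by $S$ as a positive and by $1-S$ as a negative. It cannot select a score here. With primes denoting an independent copy,
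$$2AUC_{SPU}(g)-1=\frac{\mathbb E[(S-S')\operatorname{sgn}(g-g')]}{2\,\mathbb E[S]\,\mathbb E[1-S]},$$
and this is maximized by $g=S$, however poor $S$ may be.

Our scores are instead built from the following densities.

**Theorem 1.** *For each $w\in(0,1]$ there are even log-concave probability densities $f_1,f_2$, positive on $[-1,1]$ and $[-w,w]$ respectively and zero elsewhere, and constants $\kappa_1(w),\kappa_2(w)\in(0,1]$, such that*
$$f_1*f_2*f_2=\kappa_1(w)f_1\ \text{ on }[-1,1],\qquad f_2*f_1*f_1=\kappa_2(w)f_2\ \text{ on }[-w,w].\tag{1}$$
*They can be chosen with $\kappa_1(w)\ge1-5w^2/6$ and $\kappa_2(w)\ge w-w^2/3$, and with $f_1=f_2$ when $w=1$.*

For $w=1$, we denote the common density by $f_*$ and the common constant by $\kappa$. Theorem 4 will show that $\kappa$ does not depend on the solution chosen.

## 4. Analysis of Combined Scores

### 4.1 Under Generalized SCAR Assumption

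Consider two regressions, both determined by the observed distribution:
$$m(X)=\mathbb E[S\mid X],\qquad \psi(S)=\mathbb E[m(X)\mid S].$$
The first is the score of [1]. The second puts the values of the soft label in the correct order, which Assumption 1 alone does not ensure.

Let $U$ and $V$ be the population ranks of $m(X)$ and $\psi(S)$, with ties broken at random. That is, if $F$ is the cdf of $m=m(X)$, then
$$U=F(m-)+\xi\,[F(m)-F(m-)]$$
with $\xi$ uniform on $[0,1]$. The rank $V$ is defined in the same way with an independent seed. Both ranks are uniform on $[0,1]$.

**Theorem 2.** *Let $f_1,f_2$ be even log-concave densities with bounded supports and quantile functions $Q_1,Q_2$. Let $Z_i,Z_i'\sim f_i$ be independent. Suppose that $k_1,k_2\in[0,1]$ satisfy*
$$\mathbb P(|Z_i+Z_j-Z_j'|\le t)\ge k_i\,\mathbb P(|Z_i|\le t)\qquad\text{for }t\ge0,\ \{i,j\}=\{1,2\}.\tag{2}$$
*Then for every admissible distribution, the score $g=Q_1(U)+Q_2(V)$ satisfies*
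$$\Gamma(g)\ge\Gamma_X\Gamma_S+k_1\Gamma_X(1-\Gamma_S)+k_2\Gamma_S(1-\Gamma_X).\tag{3}$$
*In particular, it guarantees the pair $(k_1,k_2)$. If $k_1=k_2=k$, then*
$$\Gamma(g)\ge k\,\Gamma^*+(1-k)\,\Gamma_X\Gamma_S.\tag{4}$$

Integrating (1) shows that the densities of Theorem 1 satisfy (2) with $k_i=\kappa_i(w)$.

### 4.2 The Optimal Ratio

We next bound all methods, whether or not they use ranks. Let $\Delta(A)=\mathbb E|A-A'|$ be the Gini mean difference of a random variable $A$.

**Theorem 3.** *If a method guarantees the pair $(k_1,k_2)$, then for all independent, bounded, nonconstant $A$ and $B$,*
$$k_1\Delta(A)+k_2\Delta(B)\le\Delta(A+B).\tag{5}$$
*The same holds if the guarantee is required only on one of the following classes of admissible distributions:*

*(a) those with a given class prior $\pi$;*

*(b) those with $\mathbb P(S=1)>0$, $\mathbb P(Y=1\mid S=1)=1$ and $\pi\le\pi_0$, for a given $\pi_0>0$.*

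Theorems 2 and 3 meet when $A$ and $B$ have density $f_*$. This gives the main result.

**Theorem 4.** *The largest ratio that any method guarantees is $\kappa$, and*
$$0.6988<\kappa<0.6996.$$
*It is attained by $Q_*(U)+Q_*(V)$, where $Q_*$ is the quantile function of $f_*$. The explicit density $\frac3{26}(5-2x^2)$ on $[-1,1]$ satisfies (2) with $k_1=k_2=0.6988$. The best ratio guaranteed by $U+V$ is $2/3$.*

The upper bound also holds against the weaker benchmark $\max(\Gamma_X,\Gamma_S)$. Thus competing with the supervised combination of both sources is no harder, in the worst case, than competing with the better single source.

**Table 1.** Guaranteed fraction of the supervised gain.

| Score | Ratio |
|---|---|
| $\mathbb E[S\mid X]$, the method of [1] | $0$ |
| Any score based on $S$ alone | $0$ |
| Rank sum $U+V$ | $2/3$ |
| Ranks transformed by the quadratic density | at least $0.6988$ |
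| $Q_*(U)+Q_*(V)$ | $\kappa$ (optimal) |

Inequality (3) also shows when combining improves on both sources. For example, if each source has optimal AUC $0.75$, the combined score has AUC above $0.799$.

### 4.3 With Unequal Weights

A user who mainly trusts $X$ may be unwilling to risk 30% of its gain. The width $w$ in Theorem 1 controls this risk.

**Theorem 5.** *For each $w\in(0,1]$, the guaranteed pair $(\kappa_1(w),\kappa_2(w))$ is Pareto optimal: no method improves one coordinate without lowering the other. Moreover, every guaranteed pair satisfies $k_2\le\sqrt{2(1-k_1)}$.*

Taking $w=\sqrt\delta$ in Theorem 1, the best $k_2$ compatible with $k_1\ge1-\delta$ lies between $\sqrt\delta-\delta/3$ and $\sqrt{2\delta}$. In particular, a method that is never worse than that of [1] cannot guarantee any positive fraction of $\Gamma_S$.

### 4.4 Under Monotonic Expected Label Assumption

For ranking by $X$ alone, [1] replaces Assumption 2 by the condition that $\mathbb E[S\mid X]$ is an increasing function of $\mathbb P(Y=1\mid X)$. This relaxation is not possible in our problem.

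**Theorem 6.** *If Assumption 2 is replaced by this condition, no method guarantees a positive ratio. This holds even if the function is known, affine and strictly increasing.*

## 5. Learning Methods

Fix an even log-concave density $f$ that is positive exactly on $[-1,1]$ and satisfies (2) with $f_1=f_2=f$ and $k_1=k_2=k$. Let $Q$ be its quantile function, and let $L=f(0)/f(1)$. For the quadratic density, $k=0.6988$ and $L=5/3$. The procedure has three steps.

1. Fit $\hat m$ by regressing $S$ on $X$, as in [1].
2. Fit $\hat\psi$ by regressing $\hat m(X)$ on $S$.
3. For a new sample, find the empirical ranks $\hat U,\hat V\in[0,1]$ of $\hat m(X)$ and $\hat\psi(S)$ among $n$ fresh reference samples, breaking ties by the seeds. Output $\hat g=Q(\hat U)+Q(\hat V)$.

The next theorem applies to arbitrary fitted functions.

**Theorem 7.** *Fix an admissible distribution and scores $\hat m,\hat\psi$. Put $r_X=\Gamma_X-\Gamma(\hat m)$ and $r_S=\Gamma_S-\Gamma(\hat\psi)$. With probability at least $1-\delta$ over the reference samples,*
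$$\Gamma(\hat g)\ge k\,\Gamma^*-2L(r_X+r_S)-32L\sqrt{\frac{\ln(4/\delta)}{2n}}.$$

For scores based on $X$, Theorem 2 of [1] shows that $2AUC_{SPU}-1$ is a fixed positive multiple of $\Gamma$. Selecting $\hat m$ by $AUC_{SPU}$ therefore minimizes $r_X$. The PU metric remains the right tool for step 1, although it cannot choose the final combination.

## 6. Discussion

### 6.1 Where the worst case occurs

The distributions behind Theorem 3 have weak dependence between $X$ and $S$, and this is necessary. The rank covariance identity in [10] gives the Spearman correlation
$$\varrho=12\operatorname{Cov}(U,V)=3\pi(1-\pi)\Gamma_X\Gamma_S.$$
By (4), the optimal rule therefore has ratio at least $\kappa+\frac43(1-\kappa)\varrho$, a bound that can be estimated without labels. Weak dependence does not mean that little is at stake. In case (a) of Theorem 3, the supervised gain stays bounded away from zero.

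### 6.2 An inequality for the Gini mean difference

Theorems 2 and 3 together give, for independent bounded $A$ and $B$,
$$\Delta(A+B)\ge\kappa\,[\Delta(A)+\Delta(B)].$$
Equality holds when both have density $f_*$, so this reverse triangle inequality is sharp.

### 6.3 Limitations

The results concern AUC and require $S$ at prediction time. They are worst-case statements, and we report no experiments. On a particular dataset another rule may do better, especially when $S$ has large atoms, since random tie-breaking then adds noise. We do not know a closed form for $\kappa$.

## 7. Conclusion

A soft label can be used as supervision and as an input at the same time. Under Generalized SCAR, two regressions and a fixed transformation of ranks recover about 70% of the supervised AUC gain, and no method can promise more.

---

The appendices give the proofs in the order of the theorems. Throughout, $c=\pi(1-\pi)$.

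## Appendix A. Proof of Theorem 1

We use a two-function version of the extremal problem in [13], restricted to log-concave functions. Let $I_1=[-1,1]$ and $I_2=[-w,w]$. Let $\mathcal C_i$ be the set of even, nonnegative, log-concave functions that vanish outside $I_i$ and have $L^2$ norm one. Put
$$J(\phi_1,\phi_2)=\|\phi_1*\phi_2\|_2^2,$$
and let $J^*>0$ be its supremum over $\mathcal C_1\times\mathcal C_2$.

**A maximizer exists.** For $\phi\in\mathcal C_i$, integrating $\phi(x/2)^2\ge\phi(0)\phi(x)$ gives $\phi(0)\|\phi\|_1\le2$. Young's inequality gives $J\le\|\phi_i\|_1^2\le2$. Hence $\phi_i(0)\le2/\sqrt J$, and a maximizing sequence is uniformly bounded. Its members are nonincreasing in $|x|$, so Helly's theorem gives a pointwise convergent subsequence. By dominated convergence, the limit $(\phi_1,\phi_2)$ lies in $\mathcal C_1\times\mathcal C_2$ and attains $J^*$.

If $w=1$, Plancherel's identity and Cauchy–Schwarz give $J(\phi_1,\phi_2)^2\le J(\phi_1,\phi_1)J(\phi_2,\phi_2)$. Then $(\phi_1,\phi_1)$ is also a maximizer, and we use it.

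**A maximizer solves (1).** Define $T\phi=\mathbf 1_{I_1}(\phi*\phi_2*\phi_2)$ on $L^2(I_1)$. This operator is self-adjoint, and $\langle T\phi,\phi\rangle=\|\phi*\phi_2\|_2^2\ge0$. Convolution preserves log-concavity [15], so $\chi=T\phi_1/\|T\phi_1\|_2$ belongs to $\mathcal C_1$. Therefore
$$J^*=\langle T\phi_1,\phi_1\rangle\le\|T\phi_1\|_2=\langle T\phi_1,\chi\rangle\le\sqrt{\langle T\phi_1,\phi_1\rangle\langle T\chi,\chi\rangle}\le J^*.$$
Equality in the first inequality gives $T\phi_1=J^*\phi_1$ almost everywhere. We take the version for which it holds everywhere.

If $\phi_1$ has support $[-r,r]$, then $\phi_1*\phi_2*\phi_2$ is positive on a neighborhood of $[-r,r]$. Thus $r=1$ and $\phi_1>0$ on $I_1$. The same argument applies to $\phi_2$. The densities $f_i=\phi_i/\|\phi_i\|_1$ then satisfy (1), with
$$\kappa_i(w)=\max_{\phi\in\mathcal C_i}\|\phi*f_j\|_2^2=\max_{\phi\in\mathcal C_i}\mathbb E\,R_\phi(Z_j-Z_j')\le1.$$
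Here $j\ne i$ and $R_\phi(t)=\int\phi(x)\phi(x+t)\,dx$.

**Lower bounds.** An even unimodal variable on $I_j$ is stochastically smaller in absolute value than a uniform variable on $I_j$. In particular, $\mathbb E(Z_2-Z_2')^2\le2w^2/3$. For $\phi\propto(1-x^2)_+$,
$$R_\phi(t)=1-\tfrac12\|\phi-\phi(\cdot+t)\|_2^2\ge1-\tfrac12t^2\|\phi'\|_2^2=1-\tfrac54t^2.$$
This gives $\kappa_1(w)\ge1-5w^2/6$.

For $\phi$ constant on $I_2$, we have $R_\phi(t)=(1-|t|/(2w))_+$. By Birnbaum's theorem [16], stochastic comparison of absolute values is preserved under sums of independent, symmetric, unimodal variables. We may thus replace $Z_1,Z_1'$ by uniform variables, which gives
$$\kappa_2(w)\ge\int_0^{2w}\Big(1-\frac t{2w}\Big)\Big(1-\frac t2\Big)dt=w-\frac{w^2}3.\qquad\square$$

## Appendix B. Proof of Theorem 2

We split a positive–negative pair into a correctly ordered part and a symmetric part. Log-concavity then limits how much the symmetric part of one source can disturb the ordered part of the other.

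**Lemma 1.** *Let $W$ be an observation with law $M$ and posterior $\eta(W)=\mathbb P(Y=1\mid W)$. Write $\eta,\eta'$ for the posteriors at two points. The pair $(W^+,W^-)$ has density $o+s$ with respect to $M\times M$, where*
$$o=\frac{(\eta-\eta')_+}{c},\qquad s=\frac{\min(\eta,\eta')\,(1-\max(\eta,\eta'))}{c}.$$
*The total mass $\gamma$ of $o$ is the largest gain of a score based on $W$. For every bounded antisymmetric $K$,*
$$\mathbb E K(W^+,W^-)=\iint oK\,dM\,dM=\frac1c\,\mathbb E[\eta(W)K(W,W')].\tag{6}$$

*Proof.* By Bayes' formula, the density is $\eta(1-\eta')/c=o+s$. Since $s$ is symmetric, it integrates $K$ to zero. Antisymmetry also gives
$$\mathbb E[(\eta-\eta')_+K]=\tfrac12\mathbb E[(\eta-\eta')K]=\mathbb E[\eta K].$$
This proves (6). Taking $K=\operatorname{sgn}(g-g')$, averaged over seeds, gives $\Gamma(g)\le\gamma$. Equality holds for $g=\eta$. $\square$

We can therefore generate the pair by a coin toss. With probability $\gamma$ it is *ordered*, with density proportional to $o$. Otherwise it is *symmetric*, with density proportional to $s$.

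The next lemma is the known fact that truncating a log-concave law reduces its dispersion. We include the proof.

**Lemma 2.** *Let $Q$ be the quantile function of a log-concave density $f$, and let $[l,l+b]\subseteq[0,1]$ with $b>0$. For $t,t'\in(0,1)$,*
$$|Q(l+bt)-Q(l+bt')|\le|Q(t)-Q(t')|.$$

*Proof.* We may assume $b<1$. The function $j=f\circ Q$ is concave, because its derivative $(\ln f)'\circ Q$ is nonincreasing. Extend it continuously to $[0,1]$. Since
$$l+bt=bt+(1-b)\frac l{1-b}$$
and $j\ge0$, concavity gives $j(l+bt)\ge b\,j(t)$. Hence $\frac d{dt}Q(l+bt)=b/j(l+bt)\le1/j(t)=Q'(t)$. $\square$

**Lemma 3.** *Let $U,V$ be uniform on $[0,1]$ and independent given $Y$. Suppose that their posteriors $\eta_1(u),\eta_2(v)$ are nondecreasing, and let $\gamma_1,\gamma_2$ be the masses from Lemma 1. For densities and constants as in Theorem 2,*
$$\Gamma(Q_1(U)+Q_2(V))\ge\Phi(\gamma_1,\gamma_2):=\gamma_1\gamma_2+k_1\gamma_1(1-\gamma_2)+k_2\gamma_2(1-\gamma_1).$$

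*Proof.* Put $D_1=Q_1(U^+)-Q_1(U^-)$ and $D_2=Q_2(V^+)-Q_2(V^-)$. These are independent, and the gain is $\mathbb E\operatorname{sgn}(D_1+D_2)$. Split the two pairs by independent coins.

An ordered pair has $D_i>0$, because $\eta_i$ is nondecreasing. The event that both pairs are ordered thus contributes $\gamma_1\gamma_2$. The event that both are symmetric contributes zero.

Suppose that the first pair is ordered and the second is symmetric. The symmetric part can be written as
$$s_2(v,v')=\frac1c\int_0^1\!\!\int_0^1\mathbf 1\{a<\eta_2(v)<b\}\,\mathbf 1\{a<\eta_2(v')<b\}\,da\,db.$$
Each set $\{v:a<\eta_2(v)<b\}$ is an interval. So the second pair is a mixture of pairs drawn independently and uniformly from a common interval. By Lemma 2, $|D_2|$ is then stochastically at most $|E|$, where $E=Z_2-Z_2'$. Both variables are symmetric and atomless. Hence, for $d>0$ and under this conditioning,
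$$\mathbb E\operatorname{sgn}(d+D_2)=\mathbb P(|D_2|<d)\ge\mathbb P(|E|<d)=\mathbb E\operatorname{sgn}(d+E).$$

Apply (6) to the antisymmetric kernel $K(u,u')=\mathbb E\operatorname{sgn}(Q_1(u)-Q_1(u')+E)$. The event under consideration contributes at least
$$\frac{1-\gamma_2}{c}\int_0^1\eta_1(u)h(u)\,du,\qquad h(u)=\mathbb E\operatorname{sgn}(Q_1(u)-Z_1+E).$$
For $u>1/2$, condition (2) gives
$$h(u)=\mathbb P(|Z_1+E|\le Q_1(u))\ge k_1(2u-1).$$
Thus $h(u)-k_1(2u-1)$ is odd about $1/2$ and nonnegative to the right of $1/2$. Its integral against the nondecreasing function $\eta_1$ is nonnegative. Also, (6) with $K=\operatorname{sgn}(u-u')$ gives $\gamma_1=c^{-1}\int\eta_1(u)(2u-1)\,du$. The contribution is therefore at least $k_1\gamma_1(1-\gamma_2)$.

The remaining event is handled by exchanging the two indices. $\square$

We now prove the theorem. Let $\eta_X=\mathbb P(Y=1\mid X)$, $\eta_S=\mathbb P(Y=1\mid S)$, $S_y=\mathbb E[S\mid Y=y]$ and $m_y=\mathbb E[m(X)\mid Y=y]$. Assumption 2 gives
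$$m=S_0+(S_1-S_0)\eta_X,\qquad\psi=m_0+(m_1-m_0)\eta_S.$$
Here $S_1>S_0$, and $m_1-m_0=(S_1-S_0)\operatorname{Var}(\eta_X)/c>0$. So $U$ and $V$ are the randomized ranks of $\eta_X$ and $\eta_S$.

Almost surely, $\eta_X$ is a nondecreasing function of $U$. Since the seed is independent, $\mathbb P(Y=1\mid U)=\eta_X$. The same holds for $V$. Lemma 3 applies with $\gamma_1=\Gamma_X$ and $\gamma_2=\Gamma_S$, which proves (3). The right side of (3) is at least $k_1\Gamma_X$ and at least $k_2\Gamma_S$.

For (4), split the independent pairs $(X^+,X^-)$ and $(S^+,S^-)$ by Lemma 1. When both are symmetric, the two samples are exchangeable, so every score has expected sign zero. This gives the usual product bound
$$\Gamma^*\le1-(1-\Gamma_X)(1-\Gamma_S).$$
When $k_1=k_2=k$, the right side of (3) equals $k[1-(1-\Gamma_X)(1-\Gamma_S)]+(1-k)\Gamma_X\Gamma_S$. $\square$

## Appendix C. Proof of Theorem 3

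After centering and a common rescaling, assume that $A$ and $B$ have mean zero and take values in $[-1,1]$. Let $\mu,\nu$ be their laws and put $\rho=\mu\times\nu$. For $|t|\le1$, define the probability measures
$$\mu_t(dx)=(1+tx)\,\mu(dx),\qquad\nu_t(dy)=(1+ty)\,\nu(dy).$$
We encode the observations by $X=x$ and $S=(2+y)/4$.

For $a,b\in(0,1]$, let $\mathcal D(\pi,a,b)$ be the distribution with prior $\pi$ and class laws
$$P_1=\mu_{(1-\pi)a}\times\nu_{(1-\pi)b},\qquad P_0=\mu_{-\pi a}\times\nu_{-\pi b}.$$
It is admissible. Expanding the products shows that its observed law $M$ and its class difference are
$$M=(1+c\,ab\,xy)\,\rho,\qquad P_1-P_0=\big(ax+by+(1-2\pi)ab\,xy\big)\rho.$$

In each case we construct two distributions, indexed by a small $\delta>0$, with the same observed law $M$. For suitable $\lambda_1,\lambda_2>0$, they satisfy
$$M\to\rho,\qquad\frac{P_1^{(1)}-P_0^{(1)}}{\lambda_1}\to x\rho,\qquad\frac{P_1^{(2)}-P_0^{(2)}}{\lambda_2}\to y\rho\tag{7}$$
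in total variation as $\delta\to0$.

**Case (a).** Take $\mathcal D(\pi,1,\delta)$ and $\mathcal D(\pi,\delta,1)$, with $\lambda_1=\lambda_2=1$.

**Case (b).** Start from
$$\mathcal D\Big(\delta,\ \frac\delta{1-\delta},\ \delta^2\Big)\qquad\text{and}\qquad\mathcal D\Big(\delta^3,\ \frac\delta{1-\delta^3},\ 1\Big).$$
Both have observed law $(1+\delta^4xy)\rho$, and in both the positive class has $X\sim\mu_\delta$. With probability $\delta^4$, replace the sample by one with $Y=1$, $S=1$ and $X\sim\mu_\delta$.

The observed laws remain equal and the class laws remain products, so both distributions remain admissible. The event $S=1$ has positive probability and implies $Y=1$. Both priors tend to zero. The replacement leaves $P_0$ unchanged, and it changes $P_1$ by $O(\delta^3)$ in the first distribution and by $O(\delta)$ in the second. Thus (7) holds with $\lambda_1=\delta$ and $\lambda_2=1$.

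**The bound.** A method returns the same score $g$ for the two distributions. Let $K$ be $\operatorname{sgn}(g-g')$ averaged over seeds. Since $P_1-P_0=(\eta-\pi)M/c$, equation (6) gives
$$\Gamma(g)=\iint K\,d(P_1-P_0)\,dM.$$
By (7) and antisymmetry, uniformly in $g$,
$$\frac{\Gamma^{(1)}(g)}{\lambda_1}=\tfrac12\mathbb E[(A-A')K]+o(1),\qquad\frac{\Gamma^{(2)}(g)}{\lambda_2}=\tfrac12\mathbb E[(B-B')K]+o(1),$$
where the expectations are under $\rho\times\rho$. As $|K|\le1$, their sum is at most $\frac12\Delta(A+B)+o(1)$.

The same formulas, applied to the scores $X$ and $S$, give
$$\Gamma_X^{(1)}/\lambda_1\ge\tfrac12\Delta(A)-o(1),\qquad\Gamma_S^{(2)}/\lambda_2\ge\tfrac12\Delta(B)-o(1).$$
Inserting the guarantee and letting $\delta\to0$ proves (5). $\square$

Case (a) also gives the two zeros in Table 1. In each of its distributions, one source has gain $O(\delta)$ while the other has gain bounded away from zero.

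## Appendix D. Proof of Theorems 4 and 5

**The two bounds meet.** Let $Z_i\sim f_i$ be as in Theorem 1, with cdf $F_i$, and put $E_i=Z_i-Z_i'$. Integrating (1) gives
$$\mathbb E[\operatorname{sgn}(E_1+E_2)\mid Z_i]=\kappa_i(w)\,(2F_i(Z_i)-1).$$
Since $\Delta(Z_i)=2\,\mathbb E[Z_i(2F_i(Z_i)-1)]$, we obtain
$$\Delta(Z_1+Z_2)=2\sum_{i=1}^2\mathbb E[Z_i\operatorname{sgn}(E_1+E_2)]=\kappa_1(w)\Delta(Z_1)+\kappa_2(w)\Delta(Z_2).\tag{8}$$
By Theorem 2, the pair $(\kappa_1(w),\kappa_2(w))$ is guaranteed. By (5) and (8), it is Pareto optimal.

A method with ratio $k$ guarantees the pair $(k,k)$, so taking $w=1$ gives $k\le\kappa$. By (4), the ratio $\kappa$ is attained.

**The bound on $k_2$.** Let $A$ and $B$ be uniform on $[-1,1]$ and $[-b,b]$, so that $\Delta(A)=2/3$ and $\Delta(B)=2b/3$. The even function $t\mapsto\mathbb E|A-A'+t|$ has second derivative at most $1$. Hence $\Delta(A+B)\le2/3+b^2/3$, and (5) gives $k_1+bk_2\le1+b^2/2$. If $k_2>0$, take $b=k_2$. This completes the proof of Theorem 5.

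**The rank sum.** For the uniform density on $[-1,1]$ and $t\le1$, the left side of (2) is $3t/4-t^3/12\ge2t/3$. So $U+V$ guarantees $2/3$.

For the converse, take $X=Y$, so that $\Gamma^*=1$, and let the two class laws of $S$ approach each other in total variation. By (6), the gain of $U+V$ tends to
$$\frac1c\int_{1-\pi}^1\Big(\frac{3(2u-1)}4-\frac{(2u-1)^3}{12}\Big)du.$$
This tends to $2/3$ as $\pi\to0$.

**The value of $\kappa$.** Let $q(x)=5-2x^2$ on $[-1,1]$, and zero elsewhere. Its integral is $26/3$. For $|x|\le1$, we compute $\iint q(y)q(z)q(x-y-z)\,dy\,dz$ by integrating the polynomial over $[-1,1]^2$ and removing the two corners where $|x-y-z|>1$. The result is
$$\tfrac{676}9(5-2x^2)-\tfrac{3952}{45}-R(1-x)-R(1+x),$$
where
$$R(t)=\tfrac{27}2t^2+6t^3-\tfrac{13}2t^4-\tfrac43t^5+\tfrac{13}{45}t^6+\tfrac4{315}t^7-\tfrac1{630}t^8.$$
Thus
$$(q*q*q)(x)=\tfrac{1319}5-\tfrac{353}3x^2+17x^4-\tfrac23x^6+\tfrac1{315}x^8.$$
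For the density $3q/26$ and $t\le1$, the left and right probabilities in (2) equal $2t(3/26)^3$ times $N_3(t^2)$ and $N_1(t^2)$, respectively, where
$$N_3(y)=\tfrac{1319}5-\tfrac{353}9y+\tfrac{17}5y^2-\tfrac2{21}y^3+\tfrac1{2835}y^4,\qquad N_1(y)=\tfrac{3380}9-\tfrac{1352}{27}y.$$
For $0\le y\le1$, using $y^3\le y^2$,
$$N_3(y)-0.6988\,N_1(y)\ge1.361-4.231y+3.304y^2>0,$$
because the quadratic has negative discriminant. So (2) holds with a constant strictly above $0.6988$ for $t\le1$, and hence for all $t$ by monotonicity. Therefore $\kappa>0.6988$.

For the upper bound, apply (5) to $A,B$ with density $3q/26$. The first equality in (8) holds for any densities, and it gives
$$\kappa\le\frac{\Delta(A+B)}{2\Delta(A)}=\frac{\int_0^1t^2q(t)N_3(t^2)\,dt}{\int_0^1t^2q(t)N_1(t^2)\,dt}.$$
The integrals $\int_0^1t^{2j+2}q(t)\,dt$ for $j=0,\dots,4$ are $\frac{19}{15},\frac57,\frac{31}{63},\frac{37}{99},\frac{43}{143}$. The numerator is thus less than $307.769$ and the denominator exceeds $439.936$. Their ratio is less than $0.6996$. $\square$

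## Appendix E. Proof of Theorem 6

Let $X=(X_1,X_2)\in\{-1,1\}^2$, $T\in\{-1,1\}$ and $S=(2+T)/4$. For $0<\delta\le1/10$, put
$$\mathbb P(X=x,T=t)=\frac{1+\delta x_1t}8.$$
Consider the two posteriors
$$\eta_\pm(x,t)=\frac12+\delta x_1\pm\frac{x_2t}{4(1+\delta x_1t)}.$$
Under either one, $\pi=1/2$, $\mathbb P(Y=1\mid X)=\frac12+\delta X_1$ and $\operatorname{Cov}(T,Y)=\delta^2>0$. Moreover,
$$\mathbb E[S\mid X]=\tfrac38+\tfrac14\,\mathbb P(Y=1\mid X).$$
So both distributions satisfy the assumptions, and they have the same observed law.

By (6), every score satisfies
$$\Gamma_+(g)+\Gamma_-(g)=8\delta\,\mathbb E[X_1\operatorname{sgn}(g-g')]\le8\delta.$$
On the other hand, the gain of $\pm X_2T$ under $\eta_\pm$ tends to $1/2$ as $\delta\to0$. Every method therefore has ratio at most $O(\delta)$ on one of the two distributions. $\square$

## Appendix F. Proof of Theorem 7

Let $U,V$ now be the randomized population ranks of $\hat m(X),\hat\psi(S)$, and put $g=Q(U)+Q(V)$. Random tie-breaking does not change the gain, so $\Gamma(U)=\Gamma(\hat m)$ and $\Gamma(V)=\Gamma(\hat\psi)$.

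**Error of the fitted scores.** The posterior $\eta_1$ of $U$ need not be monotone. Let $\eta_1^\circ$ be its increasing rearrangement. The two functions have the same mean $\pi$ and the same mass $\gamma_1$ in Lemma 1. Since $U$ is a randomized function of $X$, we have $\gamma_1\le\Gamma_X$. Define
$$H(u)=\frac1c\int_u^1(\eta_1^\circ-\eta_1)\ge0.$$
By (6),
$$e_1:=\gamma_1-\Gamma(\hat m)=\frac1c\int_0^1(\eta_1^\circ-\eta_1)(2u-1)\,du=2\int_0^1H(u)\,du.$$

Replacing $\eta_1$ by $\eta_1^\circ$ changes the cdf of $U^+$ by $(1-\pi)H$ in absolute value. Since $Q'\le1/f(1)$, the cdf of $Q(U^+)$ changes by at most $(1-\pi)e_1/(2f(1))$ in $L^1$.

Under either posterior, $Q(U^-)$ has density at most $f(0)/(1-\pi)$. The function
$$x\mapsto\mathbb E\operatorname{sgn}\big(x-Q(U^-)+Q(V^+)-Q(V^-)\big)$$
is therefore Lipschitz with constant $2f(0)/(1-\pi)$. Integrating by parts, replacing the law of $U^+$ changes the gain by at most $Le_1$.

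The same argument with $\pi$ and $1-\pi$ exchanged handles $U^-$. Repeat both steps for $V$, with $\gamma_2$ and $e_2$ defined in the same way. Lemma 3 applies to the resulting distribution, so
$$\Gamma(g)\ge\Phi(\gamma_1,\gamma_2)-2L(e_1+e_2).$$
Both partial derivatives of $\Phi$ lie in $[0,1]$. Also, $\Gamma_X-\gamma_1=r_X-e_1\ge0$, $\Gamma_S-\gamma_2=r_S-e_2\ge0$ and $L\ge1$. Using $\Phi(\Gamma_X,\Gamma_S)\ge k\Gamma^*$ from Appendix B, we get
$$\Gamma(g)\ge k\,\Gamma^*-2L(r_X+r_S).$$

**Error of the empirical ranks.** Put $\epsilon=\sqrt{\ln(4/\delta)/(2n)}$. The Dvoretzky–Kiefer–Wolfowitz inequality [17] bounds the probability that an empirical cdf has uniform error above $\epsilon$ by $2e^{-2n\epsilon^2}$. So with probability at least $1-\delta$, both $|\hat U-U|$ and $|\hat V-V|$ are at most $\epsilon$ for almost every new sample. On this event, $|\hat g-g|\le2\epsilon/f(1)$.

The order of a pair can then change only if $|g^+-g^-|\le4\epsilon/f(1)$. One of the independent summands $Q(U^+)$ and $-Q(U^-)$ has density at most $2f(0)$, so the same is true of $g^+-g^-$. The order therefore changes with probability at most $16L\epsilon$, and the gain changes by at most $32L\epsilon$. $\square$
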